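\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=black,linkcolor=black,urlcolor=black}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\Xord}[1]{X_{\text{ord}}^{#1}}
\newcommand{\Pbit}{P_{\text{bit}}^{m,k}}
\newcommand{\cL}{\mathcal{L}}

\title{A Lower Bound for Ordered Parity Polytopes\\ with Several Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We study the convex hull of $n$ binary variables that are ordered within groups, as they are after binarization, and that satisfy $m$ parity constraints on arbitrary subsets of the variables.
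  The flow formulation that Ermel and Walter gave for one constraint extends to this setting with $O(2^m n)$ inequalities.
  We prove that the factor $2^m$ is essentially unavoidable.
  More precisely, we binarize $k \geq 3$ integer variables with $2^m$ values each and require every binary digit to have an even sum.
  If $k \leq 2^{Cm}$ for a constant $C$, then every extended formulation of the resulting polytope has at least $2^{m - O(m^{3/4})} n$ inequalities.
  Hence no general size bound of the form $O(2^{\alpha m} n + 2^{\beta m})$ with $\alpha < 1$ holds, however large $\beta$ is.
  The ordering constraints cause this effect, since $4n + 4^{m+1}$ inequalities suffice without them.
  Optimization does not show it: with or without ordering constraints, it takes $O(n + m 4^m)$ operations.
\end{abstract}

\section{Introduction}
\label{SectionIntroduction}

A bounded integer variable $z \in \{0,1,\dotsc,\ell\}$ can be written as a sum of binary variables $x_1 \geq x_2 \geq \dotsb \geq x_\ell$.
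Roy~\cite{Roy} and Bonami and Margot~\cite{BonamiMargot} used such \emph{binarizations} to generate cutting planes.
Let $\Xord{\ell}$ be the set of these ordered binary vectors.
Ermel and Walter~\cite{ErmelWalter} combined several ordered groups with one parity constraint and found that the ordering costs almost nothing.
Their polytopes have a complete outer description, a linear-time separation algorithm, and a flow formulation of linear size that generalizes the one of Carr and Konjevod~\cite{CarrKonjevod}.

We determine how far the last of these results extends to several parity constraints.
For $r \in \N^k$, $n := r_1 + \dotsb + r_k$, $A \in \F^{m \times n}$ and $b \in \F^m$ let
\begin{gather*}
  P^r(A,b) := \conv\{ x = (x^{(1)},\dotsc,x^{(k)}) \in \Xord{r_1} \times \dotsb \times \Xord{r_k} \mid Ax \equiv b \pmod 2 \}.
\end{gather*}
The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number of inequalities in an extended formulation of $P$.
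The flow formulation, with $2^m$ nodes per layer instead of two, shows $\xc(P^r(A,b)) \leq 2^m(n+k)$.
There are good reasons to hope for much less.
If the variables are unordered, or if no constraint splits a group, then the gluing lemma of~\cite{ErmelWalter} reduces the size to $4n + 4^{m+1}$.
Moreover, for all $r$, $A$ and $b$ one can optimize with $O(n + m4^m)$ operations.

We show that this hope fails for a natural example.
Let $q := 2^m$, binarize $k$ variables $z_1,\dotsc,z_k \in \{0,1,\dotsc,q-1\}$, and require each of the $m$ binary digits to be $1$ for an even number of the $z_i$.
We call the convex hull $\Pbit$ of these solutions the \emph{ordered bitwise parity polytope}.
It equals $P^r(A,0)$ for $r = (q-1,\dotsc,q-1)$, where the column of $x^{(i)}_j$ is the sum modulo~$2$ of the binary expansions of $j$ and $j-1$.
Thus $n = k(q-1)$, and the flow formulation has at most $kq^2$ inequalities.
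Our main result is that, for every constant $C$,
\begin{gather*}
  \xc(\Pbit) \geq k q^2 \cdot 2^{-O(m^{3/4})} \qquad \text{whenever } 3 \leq k \leq q^C .
\end{gather*}
For all $k \geq 3$ and every fixed $\varepsilon > 0$ we obtain $\xc(\Pbit) = \Omega((kq^2)^{1-\varepsilon})$.

Up to an affine isomorphism, $\Pbit$ is also the polytope of a single check of degree $k$ over the field with $q$ elements in the LP decoder of Flanagan, Skachek, Byrne and Greferath~\cite{Flanagan}.
Splitting the check into checks of degree three gives size $O(kq^2)$.
In the stated range of $k$, no exact formulation of a check can save a factor $q^{\varepsilon}$ on this.

Some exponential dependence on $m$ is known to be necessary.
The perfect matching polytope on $m$ nodes is a face of a polytope with $m$ parity constraints, and Rothvo\ss~\cite{Rothvoss} proved that its extension complexity is $2^{\Omega(m)}$.
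That example has unordered variables, for which the exponential term is only added to $4n$.
Our task is to show that it gets multiplied by $n$, that is, that the $k$ layers of the network cannot share their inequalities.
Fiorini and Pashkovich~\cite{FioriniPashkovich} proved lower bounds for formulations that are themselves flow formulations, whereas we allow arbitrary ones.
Adding up bounds for single layers is not an option, because the layers are invisible in the original space and because extension complexity is not even additive for Cartesian products~\cite{Liu}.
We know of no earlier lower bound of the product form above.

The proof exhibits a random submatrix of a slack matrix that has rank $k-1$, and shows that each term of a nonnegative factorization meets it with probability at most $q^{-2+o(1)}$.
This averaging is modeled on the use of fractional covers in direct-sum theorems by Karchmer, Kushilevitz and Nisan~\cite{KKN}.
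The rows of the matrix are subadditive inequalities in the sense of Gomory~\cite{Gomory}.
The main difficulty is that the probability bound must hold for all $k-1$ rows at once, so that a union bound would lose exactly the factor we want to gain.

\paragraph{Outline.}
Section~\ref{SectionFormulations} contains the two upper bounds.
In Section~\ref{SectionLowerBound} we state the main theorem and reduce it to a lemma on isolated points of subsets of $(\F^m)^k$, which we prove in Section~\ref{SectionIsolated}.
Section~\ref{SectionOptimization} compares the lower bound with the cost of optimization.

\section{Extended Formulations}
\label{SectionFormulations}

Throughout, $G := \F^m$ and $[k] := \{1,\dotsc,k\}$.
For $i \in [k]$ and $\ell \in \{0,\dotsc,r_i\}$ let $a_i(\ell) \in G$ be the sum of the first $\ell$ columns of $A$ in group $i$.
Consider the digraph with node set $\{0,\dotsc,k\} \times G$ that has an arc from $(i-1,s)$ to $(i,s+a_i(\ell))$ for all $i$, $s$ and $\ell$.
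It is a syndrome trellis~\cite{Wolf}, and for a single all-ones row it is essentially the network of~\cite{ErmelWalter}.
Its paths from $(0,0)$ to $(k,b)$ correspond to the vertices of $P^r(A,b)$.
The polytope of unit flows between these nodes is the convex hull of the paths.
We project it onto $P^r(A,b)$ by letting $x^{(i)}_j$ be the total flow on the arcs of layer $i$ with $\ell \geq j$.
Since there is one inequality per arc,
\begin{gather}
  \label{EquationFlow}
  \xc(P^r(A,b)) \leq 2^m (n+k).
\end{gather}

This bound is wasteful if the constraints do not split the groups.
That is the case for unordered variables (all $r_i = 1$), and for the parity constraints on sums of integer variables in~\cite[Section~7]{ErmelWalter}.

\begin{theorem}
  \label{TheoremAdditive}
  If all columns of $A$ within each group are equal, then $\xc(P^r(A,b)) \leq 4n + 4^{m+1}$.
\end{theorem}

\begin{proof}
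  We use the gluing lemma~\cite[Lemma~2]{ErmelWalter} (see also~\cite{ConfortiPashkovich}): if two $0/1$-polytopes have exactly one variable in common, then the union of their descriptions defines a $0/1$-polytope.

  Partition the groups into at most $2^m$ classes according to their column $a \in G$.
  For the class of $a$, with $k_a$ groups and $n_a$ variables, introduce a binary variable $\lambda_a$ for the parity of the sum of these variables.
  The convex hull $Q_a$ of the resulting vectors has one parity constraint, so $\xc(Q_a) \leq 2(n_a + k_a + 2)$ by~\eqref{EquationFlow}.
  The convex hull $R$ of the binary vectors $\lambda$ with $\sum_a \lambda_a a = b$ satisfies $\xc(R) \leq 2 \cdot 4^m$, again by~\eqref{EquationFlow}.
  Gluing the polytopes $Q_a$ to $R$ one after another yields a $0/1$-polytope that projects onto $P^r(A,b)$.
  The total size is at most $2(n+k) + 4 \cdot 2^m + 2 \cdot 4^m \leq 4n + 4^{m+1}$.
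\end{proof}

\section{Lower Bound}
\label{SectionLowerBound}

Our main theorem says that~\eqref{EquationFlow} is nearly tight for the ordered bitwise parity polytope.

\begin{theorem}
  \label{TheoremMain}
  For every $C \geq 1$ there is a constant $C'$ such that for all $m \geq 1$, $q = 2^m$ and $3 \leq k \leq q^C$,
  \begin{gather*}
    k q^2 \cdot 2^{-C' m^{3/4}} \leq \xc(\Pbit) \leq k q^2 .
  \end{gather*}
\end{theorem}

From now on $C$ is fixed, and constants hidden in $O(\cdot)$ may depend on it.
The proof rests on two lemmas.
All vector spaces in them are over $\F$.
For a vector space $V$ we consider the four subspaces
\begin{gather*}
  D_0(V) := V \times V, \qquad D_1(V) := V \times \{0\}, \qquad D_2(V) := \{0\} \times V, \qquad D_3(V) := \{(s,s) \mid s \in V\}
\end{gather*}
of $V \times V$.
The first lemma provides a subadditive function for which one subadditivity inequality is strict, while many others near it are tight.

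\begin{lemma}
  \label{LemmaGadget}
  Let $\rho \in \N$, $c := 40\rho$ and $H := \F^c$.
  There are $\bar v, \bar w \in H$ and $\pi : H \to \{0,1,2,3\}$ with $\pi(0) = 0$ such that $\delta(v,w) := \pi(v) + \pi(w) - \pi(v+w)$ has the following properties.
  \begin{enumerate}
    \item[(a)] We have $\delta(v,w) \geq 0$ for all $v,w \in H$, and $\delta(\bar v,\bar w) = 2$.
    \item[(b)] For every subspace $W \subseteq H$ of codimension at most $\rho$ and every $\nu \in \{0,1,2,3\}$, every coset of $D_\nu(W)$ in $D_\nu(H)$ meets the set
    \begin{gather*}
      Z := \{ (s,s') \in H \times H \mid \delta(\bar v + s, \bar w + s') = 0 \} .
    \end{gather*}
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $\bar v, \bar w$ be linearly independent, and let $E$ be their span.
  We first construct a set $R \subseteq H$ that meets every affine subspace of codimension $\rho+1$, and such that no sum of one, two or three distinct elements of $R$ lies in $E$.
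  Let $R$ consist of $J := 2^{\rho+1}(c+1)(\rho+1)$ independent uniform points.
  There are at most $2^{(c+1)(\rho+1)}$ affine subspaces of codimension $\rho+1$, and each is missed with probability at most $e^{-(c+1)(\rho+1)}$.
  Hence the first property fails with probability less than $\frac12$.
  Since $J \leq 164 \cdot 2^{3\rho}$, the second one fails with probability at most $4J^3 2^{-c} < \frac12$.
  Thus $R$ exists.

  By the second property, the sets $S_1 := R + \{0, \bar v + \bar w\}$ and $S_3 := R + \{\bar v, \bar w\}$ are disjoint from each other and from $E$.
  Also, no sum of two elements of $S_1 \cup S_3 = R + E$ lies in $R+E$.
  We let $\pi$ be $0$ at the origin, $1$ on $S_1$, $3$ on $S_3$, and $2$ elsewhere.
  Then $\delta(v,w) < 0$ would require $v,w \in S_1$ and $v+w \in S_3$, which is impossible.
  Moreover, $\delta(\bar v,\bar w) = 2+2-2$.
  This proves~(a).

  For distinct $v,w \in R$ we have
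  \begin{gather*}
    \delta(v,w) = 1+1-2, \qquad \delta(v,\bar w) = \delta(\bar v, v) = 1+2-3, \qquad \delta(v, v + \bar v + \bar w) = 1+1-2 .
  \end{gather*}
  Hence $Z$ contains the points $(v+\bar v, w+\bar w)$, $(v+\bar v,0)$, $(0,v+\bar w)$ and $(v+\bar v,v+\bar v)$.
  Every coset of $W$ contains at least two elements of $R$, and~(b) follows.
\end{proof}

We fix these objects for $\rho := \lceil \sqrt m \rceil$.
For a vector space $V$, a tuple $p \in V^k$, an index $i \in [k-1]$ and $\zeta = (s,s') \in V \times V$, we denote by $p \oplus_i \zeta$ the tuple obtained from $p$ by adding $s$ to entry $i$ and $s'$ to entry $k$.
Linear maps act on tuples entry by entry.
Let $B \subseteq G^k$ and let $\varphi : G \to H$ be linear.
We call $p$ a \emph{$\varphi$-isolated point of $B$} if $p \in B$ and there is an index $i \in [k-1]$ with
\begin{gather}
  \label{EquationIsolated}
  \varphi(p) \oplus_i \zeta \notin \varphi(B) \qquad \text{for all } \zeta \in Z .
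\end{gather}
The second lemma states that such points are rare.

\begin{lemma}
  \label{LemmaIsolated}
  Let $m$ be sufficiently large in terms of $C$, and let $3 \leq k \leq q^C$.
  There is a random linear map $\varphi : G \to H$ such that, for a uniform point $p \in G^k$ independent of $\varphi$,
  \begin{enumerate}
    \item[(a)] $\Pr[\varphi(p_k) = \bar w] \geq 2^{-c-1}$, and
    \item[(b)] $\Pr[p \text{ is a $\varphi$-isolated point of } B] \leq 2^{O(m^{3/4})} q^{-2}$ for every $B \subseteq G^k$.
  \end{enumerate}
\end{lemma}

We postpone its proof to Section~\ref{SectionIsolated}.
We also need the factorization theorem of Yannakakis~\cite{Yannakakis} in the following form (see~\cite{FMPTW} or~\cite[Lemma~2.1]{PelleritiPokutta}).
If $P$ is a polytope of positive dimension, and each row of a matrix $M$ lists the values at the vertices of $P$ of an affine function that is nonnegative on $P$, then $M$ is a sum of at most $\xc(P)$ nonnegative matrices of rank one.

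\begin{proof}[Proof of Theorem~\ref{TheoremMain}]
  The upper bound is~\eqref{EquationFlow}.
  For the lower bound we may assume that $m$ is large, since the finitely many remaining pairs $(m,k)$ can be absorbed into $C'$.

  We identify the integers $0,\dotsc,q-1$ with the elements of $G$ through their binary expansions, and we set $N := k-1$.
  The vertices of $\Pbit$ then correspond to the tuples $z \in G^N$, the last value being $z_k = z_1 + \dotsb + z_N$.
  For a linear map $\varphi : G \to H$ and $u \in H^N$ we define
  \begin{gather*}
    M\big((\varphi,u),z\big) := \sum_{i=1}^N \pi\big(\varphi(z_i) + u_i\big) - \pi\Big(\varphi(z_k) + \sum_{i=1}^N u_i\Big) .
  \end{gather*}
  This is nonnegative because $\pi$ is subadditive.
  It is also an affine function of the vertex $x$, since every real function $g$ satisfies $g(z_i) = g(0) + \sum_{j=1}^{q-1} (g(j) - g(j-1))\, x^{(i)}_j$.
  Hence $M = M_1 + \dotsb + M_T$ for nonnegative rank-one matrices $M_t$, where $T \leq \xc(\Pbit)$.

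  Let $s e_i$ denote the $N$-tuple with entry $s$ in position $i$ and zeros elsewhere.
  Since $\pi(0) = 0$, for all $y \in G^N$, $a \in G$, $v \in H$ and $i,j \in [N]$ we have
  \begin{gather}
    \label{EquationBlock}
    M\big((\varphi, \varphi(y) + v e_i),\, y + a e_j\big) =
    \begin{cases}
      \delta(v, \varphi(a)) & \text{if } i \neq j, \\
      0 & \text{if } i = j.
    \end{cases}
  \end{gather}
  Consider a map $\varphi$ and a point $p = (y,a) \in G^N \times G = G^k$ with $\varphi(a) = \bar w$.
  Their \emph{block} is the submatrix with rows $(\varphi,\varphi(y) + \bar v e_i)$, $i \in [N]$, and columns $y + a e_j$, $j \in [N]$.
  By~\eqref{EquationBlock} it has zeros on the diagonal and twos elsewhere.
  As $N \geq 2$, it has rank $N$, so at least $N$ of the matrices $M_t$ are nonzero on it.

  Let $B_t$ be the set of all $(y',a') \in G^N \times G$ such that column $y' + a' e_j$ of $M_t$ is nonzero for some $j \in [N]$.
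  We claim that if $M_t$ is nonzero on the block, then $p$ is a $\varphi$-isolated point of $B_t$.
  Clearly $p \in B_t$.
  Choose $i$ such that row $(\varphi,u)$ of $M_t$ is nonzero, where $u := \varphi(y) + \bar v e_i$.
  Suppose that~\eqref{EquationIsolated} fails for this $i$.
  Then there are $(s,s') \in Z$ and $(y',a') \in B_t$ with $\varphi(y') = \varphi(y) + s e_i$ and $\varphi(a') = \bar w + s'$.
  Choose $j$ such that column $y' + a' e_j$ of $M_t$ is nonzero.
  Since $M_t$ is nonnegative of rank one, it is positive in this row and column.
  However, $u = \varphi(y') + (\bar v + s) e_i$ and $\delta(\bar v + s, \bar w + s') = 0$.
  By~\eqref{EquationBlock}, the same entry of $M$ is therefore zero, whether or not $j = i$.
  This contradiction proves the claim.

  Thus, whenever $\varphi(p_k) = \bar w$, the point $p$ is $\varphi$-isolated in at least $N$ of the sets $B_1,\dotsc,B_T$.
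  Taking expectations in Lemma~\ref{LemmaIsolated} gives
  \begin{gather*}
    (k-1)\, 2^{-c-1} \leq T \cdot 2^{O(m^{3/4})} q^{-2} .
  \end{gather*}
  The theorem follows because $c = O(\sqrt m)$.
\end{proof}

We record two consequences.
The first needs no upper bound on $k$, and the second rules out an analogue of Theorem~\ref{TheoremAdditive} for general matrices $A$.

\begin{corollary}
  For every $\varepsilon \in (0,1)$ there is $c_\varepsilon > 0$ such that $\xc(\Pbit) \geq c_\varepsilon (kq^2)^{1-\varepsilon}$ for all $m \geq 1$ and $k \geq 3$.
\end{corollary}

\begin{proof}
  For $k \leq q^{2/\varepsilon}$ we apply Theorem~\ref{TheoremMain} and use $2^{C'm^{3/4}} = O(q^{2\varepsilon})$.
  For larger $k$ we have $(kq^2)^{1-\varepsilon} \leq k$, while $\xc(\Pbit) \geq \dim \Pbit \geq k-1$.
\end{proof}

\begin{corollary}
  There are no constants $\alpha \in [0,1)$ and $\beta$ such that $\xc(P^r(A,b)) = O(2^{\alpha m} n + 2^{\beta m})$ holds for all $r$, $A$ and $b$.
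\end{corollary}

\begin{proof}
  Take $k = q^C$ for an integer $C \geq \max(\beta,2)$.
  For $\Pbit$ the supposed bound is $O(kq^{1+\alpha})$, which contradicts Theorem~\ref{TheoremMain} as $m \to \infty$.
\end{proof}

These results do not settle whether the full factor $2^m$ per variable is needed when $k$ is superpolynomial in $2^m$, for instance when $m$ is fixed and $k \to \infty$.
Nor do they cover a single congruence modulo $q$, since the proof uses the many subspaces of $G$.

\section{Isolated Points}
\label{SectionIsolated}

In this section we prove Lemma~\ref{LemmaIsolated}.
The map $\varphi$ will first pass to a random quotient $G/K$ and then apply a random linear map from $G/K$ to $H$.
We show that an isolated point must almost always look thin in the quotient (Lemma~\ref{LemmaHit}), and that few points look thin in half of all quotients (Lemma~\ref{LemmaThin}).
Lemma~\ref{LemmaCore} extends the latter to points that look thin in only a tiny fraction of the quotients.

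The \emph{density} of a set in a finite set $X$ is the fraction of the elements of $X$ that it contains.
We write $V^*$ for the dual space of $V$ and $K^\perp$ for the annihilator of a subspace $K$.
A linear form $\xi$ defines the character $s \mapsto (-1)^{\xi(s)}$.
For $j \leq h \leq e$, a uniform $h$-dimensional subspace of an $e$-dimensional space contains a fixed $j$-dimensional subspace with probability
\begin{gather}
  \label{EquationContain}
  \prod_{i=0}^{j-1} \frac{2^h - 2^i}{2^e - 2^i} .
\end{gather}
The factors are nonincreasing in $i$ and lie between $2^{h-e-1}$ and $2^{h-e}$.

\begin{lemma}
  \label{LemmaHit}
  Let $V$ have dimension $\ell$, and let $S \subseteq D_\nu(V)$ have density at least $\gamma > 0$ in $D_\nu(V)$ for some $\nu \in \{0,1,2,3\}$.
  Then a uniform linear map $\psi : V \to H$ satisfies
  \begin{gather*}
    \Pr[\psi(S) \cap Z = \emptyset] \leq \big(2^{5c+1-\ell}/\gamma\big)^{\rho+1} .
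  \end{gather*}
\end{lemma}

\begin{proof}
  Let $\zeta$ be uniform in $S$.
  A character $\chi$ of $D_\nu(V)$ is given by two linear forms on $V$ if $\nu = 0$, and by one otherwise.
  Call it \emph{large} if $|\E \chi(\zeta)| \geq 4^{-c}$.
  By Parseval's identity, $\sum_\chi (\E\chi(\zeta))^2 \leq 1/\gamma$.
  Hence the set $X \subseteq V^*$ of forms that occur in large characters has at most $2 \cdot 16^c/\gamma$ elements.

  Let $U \subseteq H^*$ be the span of all $\eta$ with $\eta \circ \psi \in X$.
  For linearly independent $\eta_0,\dotsc,\eta_\rho$, the forms $\eta_i \circ \psi$ are independent and uniform in $V^*$.
  Thus $\Pr[\dim U > \rho] \leq (2^c |X| 2^{-\ell})^{\rho+1}$, which is at most the stated bound.

  Now fix $\psi$ with $\dim U \leq \rho$, and let $W := U^\perp \subseteq H$.
  Let $\kappa$ be the number of cosets of $D_\nu(W)$ in $D_\nu(H)$, and choose one such coset $Y$ with $\Pr[\psi(\zeta) \in Y] \geq 1/\kappa$.
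  For $y \in Y$, Fourier inversion gives
  \begin{gather*}
    |D_\nu(H)| \cdot \Pr[\psi(\zeta) = y] = \sum_\chi \chi(y)\, \E \chi(\psi(\zeta)),
  \end{gather*}
  where $\chi$ ranges over the characters of $D_\nu(H)$.
  The characters that are trivial on $D_\nu(W)$ contribute $\kappa \Pr[\psi(\zeta) \in Y] \geq 1$.
  Every other character involves a form outside $U$, so $\chi \circ \psi$ is not large.
  There are fewer than $4^c$ of these, and together they contribute less than $1$ in absolute value.
  Hence $Y \subseteq \psi(S)$, and $Y$ meets $Z$ by Lemma~\ref{LemmaGadget}(b).
\end{proof}

Let $V$ be a vector space, $B \subseteq V^k$, and $K \subseteq V$ a subspace.
For $p \in V^k$ and $i \in [k-1]$ we define
\begin{gather*}
  S(p,i,K) := \{ \zeta \in V \times V \mid p \oplus_i \zeta \in B + K^k \} .
\end{gather*}
This set is a union of cosets of $K \times K$, depends on $p$ only through $p + K^k$, and can only shrink if $K$ shrinks.
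We call $(p,i)$ \emph{$(\gamma,K)$-thin} if $S(p,i,K)$ has density at most $\gamma$ in each of $D_0(V),\dotsc,D_3(V)$.
In the next lemma the index $i$ may depend on $p$, and yet the bound loses only a $\tau$-th root of $k$.

\begin{lemma}
  \label{LemmaThin}
  Let $V$ have $Q = 2^e$ elements, let $h,\tau \in \N$ satisfy $\tau h + 2\tau + 1 \leq e$, and let $B \subseteq V^k$.
  Let $B'$ be the set of $p \in B$ for which there is an index $i(p)$ such that $(p,i(p))$ is $(\frac1{16},K)$-thin for at least half of all subspaces $K$ of codimension $h$.
  Then the density $\mu$ of $B'$ in $V^k$ satisfies
  \begin{gather*}
    \mu \leq 2^{2h+10}\, (2kQ^2)^{1/\tau}\, Q^{-2} .
  \end{gather*}
\end{lemma}

\begin{proof}
  We may assume $\mu > 0$.
  Let $f$ be the indicator function of $B'$, and let $f_K(p)$ be the density of $B'$ in $p + K^k$.
  Throughout, $K$ is a uniform subspace of codimension $h$.
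  For $i \in [k-1]$ let
  \begin{gather*}
    E(K,i) := \{ p \in V^k \mid (p,i) \text{ is $(\tfrac1{16},K)$-thin and } f_K(p) \geq \mu/4 \} ,
  \end{gather*}
  which is a union of cosets of $K^k$.

  We first bound the density of this set for a fixed index $i$.
  Choose $\zeta_\nu \in D_\nu(V)$ for $\nu = 1,2,3$ uniformly and independently, and define
  \begin{gather*}
    \Delta g(p) := \sum_{I \subseteq \{1,2,3\}} (-1)^{|I|}\, g\Big(p \oplus_i \sum_{\nu \in I} \zeta_\nu\Big)
  \end{gather*}
  for real functions $g$ on $V^k$.
  A character $\chi$ of $V^k$ is given by $k$ forms $\xi_1,\dotsc,\xi_k \in V^*$.
  The operator $\Delta$ multiplies it by
  \begin{gather*}
    \big(1 - (-1)^{\xi_i(s_1)}\big) \big(1 - (-1)^{\xi_k(s_2)}\big) \big(1 - (-1)^{(\xi_i + \xi_k)(s_3)}\big),
  \end{gather*}
  where $\zeta_1 = (s_1,0)$, $\zeta_2 = (0,s_2)$ and $\zeta_3 = (s_3,s_3)$.
  This factor vanishes if $\xi_i$ and $\xi_k$ are linearly dependent, and otherwise its mean square is $8$.
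  The function $f_K$ arises from $f$ by keeping those characters all of whose forms lie in $K^\perp$.
  By~\eqref{EquationContain}, a character with independent $\xi_i,\xi_k$ is kept with probability at most $4^h/Q^2$.
  For uniform $p \in V^k$, Parseval's identity therefore yields
  \begin{gather*}
    \E\big[(\Delta f_K(p))^2\big] \leq 8 \mu\, 4^h / Q^2 .
  \end{gather*}
  For each of the seven nonempty sets $I$, the sum $\sum_{\nu \in I} \zeta_\nu$ is uniform in one of $D_0(V),\dotsc,D_3(V)$.
  So if $p \in E(K,i)$, then with probability at least $1 - \frac{7}{16} > \frac12$ all seven shifted points lie outside $B + K^k$.
  In this case $\Delta f_K(p) = f_K(p) \geq \mu/4$.
  Consequently, the expected density of $E(K,i)$ is at most
  \begin{gather*}
    \theta := \frac{2^{2h+8}}{\mu Q^2} .
  \end{gather*}

  We now let the index vary.
  For each $K$, at most a quarter of the points of $B'$ satisfy $f_K(p) < \mu/4$.
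  Hence a uniform point $p \in B'$ lies in $E(K,i(p))$ with probability at least $\frac12 - \frac14 = \frac14$.
  Let $K_1,\dotsc,K_\tau$ be independent copies of $K$.
  By Jensen's inequality, $p$ lies in all sets $E(K_j,i(p))$ with probability at least $4^{-\tau}$.
  Exposing random bases of $K_1^\perp,\dotsc,K_\tau^\perp$ one vector at a time shows that the sum of these spaces fails to be direct with probability at most $2^{\tau h - e} \leq \frac12 4^{-\tau}$.

  If the sum is direct, then $V \to V/K_1 \times \dotsb \times V/K_\tau$ is surjective.
  For uniform $p \in V^k$ and fixed $i$, the events $p \in E(K_j,i)$, $j \in [\tau]$, are then independent.
  We average over $K_1,\dotsc,K_\tau$ and sum over $i$ to obtain
  \begin{gather*}
    \mu \cdot \tfrac12\, 4^{-\tau} \leq k\, \theta^\tau, \qquad \text{that is,} \qquad \mu^{\tau+1} \leq 2k \big(2^{2h+10}/Q^2\big)^\tau .
  \end{gather*}
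  Taking the $(\tau+1)$-th root proves the lemma.
\end{proof}

The third lemma is a subspace version of the spreadness argument of Alweiss, Lovett, Wu and Zhang~\cite{ALWZ}.
We use a second moment computation, as Mossel, Niles-Weed, Sun and Zadik~\cite{MNSZ} did for sets.
Restricting to the subspaces that contain a fixed small one is the ``zoom-in'' of Khot, Minzer and Safra~\cite{KMS}.

\begin{lemma}
  \label{LemmaCore}
  Let $\ell,\lambda,d \in \N$ and $h := 2\ell + \lambda + 2$ satisfy $d + h \leq m$, and let $\cL$ be a family of $\ell$-dimensional subspaces of $G^*$.
  Call a subspace $U \subseteq G^*$ a \emph{core} of $\cL$ if $\dim U \leq d$ and at least half of all subspaces $L^+ \supseteq U$ of dimension $\dim U + h$ contain a member of $\cL$.
  Then the members of $\cL$ that contain no core have density at most $2^{-\lambda d}$ among all $\ell$-dimensional subspaces.
\end{lemma}

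\begin{proof}
  Let $\cL'$ be the family of these members.
  For $\dim U \leq \ell$ let $\sigma(U)$ be the density of $\cL'$ among the $\ell$-dimensional subspaces that contain $U$.
  Suppose that $\sigma(\{0\}) > 2^{-\lambda d}$, and choose $U$ to maximize $\sigma(U)\, 2^{-\lambda \dim U}$.
  Then $\dim U \leq d$, and $U$ is contained in a member of $\cL'$.
  We reach a contradiction by showing that $U$ is a core.

  We work in the quotient $G^*/U$, of dimension $e \geq h$.
  Let $\cL''$ consist of the images of the members of $\cL'$ that contain $U$, and let $\ell' \leq \ell$ be their dimension.
  Draw $L,L' \in \cL''$ uniformly and independently.
  By~\eqref{EquationContain} and the maximality of $U$, a fixed $j$-dimensional subspace lies in $L$ with probability at most $2^{(\ell-e)j} \cdot 2^{\lambda j}$.
  Since $L'$ has at most $2^{\ell j}$ subspaces of dimension $j$,
  \begin{gather*}
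    \Pr[\dim(L \cap L') = j] \leq 2^{(2\ell + \lambda - e)j} .
  \end{gather*}
  Let $L^+$ be a uniform $h$-dimensional subspace of the quotient, and let $X$ be the number of members of $\cL''$ in it.
  Denote the probability~\eqref{EquationContain} by $\omega_j$.
  The properties of its factors imply
  $\omega_{2\ell'-j} \leq \omega_{\ell'}\, \omega_{\ell'-j} \leq \omega_{\ell'}^2\, 2^{(e-h+1)j}$ for $0 \leq j \leq \ell'$.
  Therefore
  \begin{gather*}
    \frac{\E[X^2]}{(\E X)^2} = \sum_{j=0}^{\ell'} \Pr[\dim(L \cap L') = j]\, \frac{\omega_{2\ell'-j}}{\omega_{\ell'}^2}
    \leq \sum_{j \geq 0} 2^{(2\ell+\lambda+1-h)j} = 2 .
  \end{gather*}
  The Cauchy--Schwarz inequality gives $\Pr[X > 0] \geq \frac12$, so $U$ is a core.
\end{proof}

It remains to choose the parameters and to combine the three lemmas.

\begin{proof}[Proof of Lemma~\ref{LemmaIsolated}]
  Recall that $\rho = \lceil \sqrt m \rceil$ and $c = 40\rho$.
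  We set
  \begin{align*}
    \lambda &:= \lceil m^{3/4} \rceil, & d &:= \lceil (C+2) m^{1/4} \rceil, & \gamma &:= 2^{-2d-4}, \\
    \ell &:= 5c + 2d + 5 + \lceil (C+2)\sqrt m \rceil, & h &:= 2\ell + \lambda + 2, & \tau &:= \lfloor m^{1/4}/2 \rfloor .
  \end{align*}
  Then $\ell = O(\sqrt m)$ and $h = (1+o(1))\, m^{3/4}$.
  For large $m$ we thus have $\tau \geq 1$ and $\tau h + 2\tau + 1 \leq m - d$.
  The error bounds of Lemmas~\ref{LemmaHit} and~\ref{LemmaCore} are both at most $2^{-(C+2)m} \leq 1/(kq^2)$.

  Let $K \subseteq G$ be a uniform subspace of codimension $\ell$, and given $K$, let $\psi : G/K \to H$ be a uniform linear map.
  We define $\varphi(s) := \psi(s + K)$.
  With probability at least $\frac12$ we have $p_k \notin K$, and then $\varphi(p_k)$ is uniform in $H$.
  This proves~(a).

  For~(b) fix $B \subseteq G^k$.
  Let $\cL(p,i)$ be the family of all $\ell$-dimensional subspaces $L \subseteq G^*$ for which $(p,i)$ is $(\gamma,L^\perp)$-thin.
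  For a subspace $U \subseteq G^*$ with $\dim U \leq d$, let $B_U$ be the set of $p \in B$ such that $U$ is a core of $\cL(p,i)$ for some $i$.
  We claim that the density of $B_U$ in $G^k$ is at most
  \begin{gather*}
    \eta := 2^{2h+2d+10}\, (2kq^2)^{1/\tau}\, q^{-2} = 2^{O(m^{3/4})} q^{-2} .
  \end{gather*}
  To see this, let $V := U^\perp$, so that $2^{-d} q \leq |V| \leq q$.
  The subspaces $L^+ \supseteq U$ of dimension $\dim U + h$ are the annihilators of the subspaces $K'$ of codimension $h$ in $V$.
  If $L^+$ contains some $L \in \cL(p,i)$, then $K' \subseteq L^\perp$.
  So $S(p,i,K')$ has density at most $\gamma$ in each $D_\nu(G)$, and hence density at most $4^d \gamma = \frac1{16}$ in each $D_\nu(V)$.
  Since $K' \subseteq V$, the set $S(p,i,K') \cap (V \times V)$ depends only on the part of $B$ in the coset $p + V^k$.
  We identify each coset of $V^k$ with $V^k$ by a translation and apply Lemma~\ref{LemmaThin} to the part of $B$ in it.
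  This shows that $B_U$ has density at most $\eta$ in every coset, which proves the claim.

  Now suppose that $p$ is a $\varphi$-isolated point of $B$, and let $i$ be an index satisfying~\eqref{EquationIsolated}.
  We bound the probability of each of three cases.

  \medskip
  \noindent
  \textbf{Case 1}: $K^\perp \notin \cL(p,i)$.
  Then $S(p,i,K)$ has density greater than $\gamma$ in some $D_\nu(G)$.
  Being a union of cosets of $K \times K$, it defines a set $S \subseteq D_\nu(G/K)$ of the same density.
  For every $\zeta \in S$ we have $\varphi(p) \oplus_i \psi(\zeta) \in \varphi(B)$, so~\eqref{EquationIsolated} forces $\psi(S) \cap Z = \emptyset$.
  For fixed $p$, $i$ and $K$, this has probability at most $1/(kq^2)$ by Lemma~\ref{LemmaHit}.
  Summing over $i$, the case has probability at most $q^{-2}$.

  \medskip
  \noindent
  \textbf{Case 2}: $K^\perp \in \cL(p,i)$, and $K^\perp$ contains no core of $\cL(p,i)$.
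  For fixed $p$ and $i$, this has probability at most $1/(kq^2)$ by Lemma~\ref{LemmaCore}.
  Again the total is at most $q^{-2}$.

  \medskip
  \noindent
  \textbf{Case 3}: $K^\perp$ contains a core $U$ of $\cL(p,i)$.
  Then $p \in B_U$.
  For fixed $K$ there are at most $2^{\ell d}$ subspaces $U \subseteq K^\perp$ with $\dim U \leq d$.
  As $p$ is independent of $K$, the case has probability at most $2^{\ell d} \eta$.

  \medskip
  Since $\ell d = O(m^{3/4})$, the sum $2q^{-2} + 2^{\ell d}\eta$ is at most $2^{O(m^{3/4})} q^{-2}$.
\end{proof}

\section{Optimization}
\label{SectionOptimization}

A standard exchange argument shows that the product in Theorem~\ref{TheoremMain} does not appear in the cost of optimization.
We count additions and comparisons of costs, as well as operations on elements of $G$ and on indices, as single steps.

\begin{theorem}
  \label{TheoremOptimization}
  A linear function can be minimized over $P^r(A,b)$ in $O(n + m4^m)$ steps.
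\end{theorem}

\begin{proof}
  In $O(n)$ steps we compute the cost and the vector $a_i(\ell)$ of every value $\ell$ of every group $i$, and a cheapest value $\ell_i$ for each group.
  A \emph{change} replaces $\ell_i$ by another value $\ell$.
  It has a nonnegative extra cost and the \emph{shift} $a_i(\ell) + a_i(\ell_i) \in G$.
  We need a cheapest set of changes in distinct groups whose shifts sum to $b + \sum_i a_i(\ell_i)$.

  For each group and shift we discard all changes but a cheapest one, which does not affect the optimum.
  For each shift we then mark the $m$ cheapest remaining changes, or all of them if there are fewer.
  With linear-time selection this takes $O(n + 2^m)$ steps.

  Among the optimal solutions with the fewest changes, consider one with the most marked changes.
  Its shifts are linearly independent, because a nonempty subset with sum zero could be dropped.
  Hence it has at most $m$ changes.
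  If one of them were unmarked, then one of the $m$ marked changes with the same shift would lie in a group not used by the other changes, and could replace it at no higher cost.
  So all its changes are marked.
  There are at most $m2^m$ marked changes, and a shortest path computation in the network of Section~\ref{SectionFormulations}, restricted to these changes and their groups, takes $O(m4^m)$ steps.
\end{proof}

For $k = m2^m$ the polytope $\Pbit$ has $n = \Theta(m4^m)$ variables, and $kq^2 = n^{3/2-o(1)}$.
Theorems~\ref{TheoremMain} and~\ref{TheoremOptimization} thus give the following.

\begin{corollary}
  Let $k = m2^m$ and $m \to \infty$.
  One can optimize over the $0/1$-polytope $\Pbit \subseteq \mathbb{R}^n$ in $O(n)$ steps, but its extension complexity is $n^{3/2-o(1)}$.
\end{corollary}

\end{document}
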